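\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=3.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short proof of the Sinkhorn theorem with\\ Deletion and Insertion operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
\label{sec:intro}

This note concerns the scaling theorem behind the continuous relaxation of $\epsilon$-assignments. Informally, an $\epsilon$-assignment~\cite{BB} matches part of a set of size $n$ with part of a set of size $m$, deletes what is left of the first set and inserts what is left of the second. It is recorded in a binary $(n+1)\times(m+1)$ matrix whose first $n$ rows and first $m$ columns sum to $1$. Allowing fractional entries gives the $\epsilon$-bi-stochastic matrices (Definition~\ref{def:bistochastic}).

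Brun, Gaüzère, Bougleux and Yger~\cite[Theorem 3.1]{BGBY} stated the analogue of the Sinkhorn--Knopp theorem~\cite{SK} for these matrices: an $\epsilon$-bi-stochastic scaling $D_1AD_2$ exists exactly when $A$ has total support, it is unique, and its factors are unique exactly when $A$ is not secable. They prove uniqueness by following the extreme ratios of two scalings through a recursive block decomposition. They derive existence, when the last row and column are positive, from a consensus theorem for products of stochastic matrices. Existence under total support alone, and the necessity of total support, are not proved there.

The shortest route to the whole statement that we know of in the literature goes through general scaling theory, surveyed in~\cite{Idel}. One averages the positive diagonals to obtain a feasible matrix with the zero pattern of $A$. One uses this matrix to show that an entropy problem has an interior optimum, or that its dual has an optimum, and reads the scaling from the first-order conditions~\cite{BR,Csiszar,RS}. Strict convexity gives uniqueness, and the substochastic form of Birkhoff's theorem~\cite{Mirsky} gives necessity.

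The proof below needs no auxiliary feasible matrix, first-order condition, convexity argument or block decomposition, and it quotes no theorem on matchings or scalings. Existence comes from the quantity
\[
  w(S)=(\text{smallest product along a positive diagonal of }S)\times e^{-(\text{sum of the entries of }S)}.
\]
Under total support, $w$ is small as soon as one positive entry is very small or very large, so $w$ has a maximum among the scalings of $A$. Normalizing a line whose sum is wrong increases $w$, so the maximizer is the required matrix. Both uniqueness statements follow from one sum of squares, and necessity follows from one cycle in a graph.

The ingredients have classical origins. Diagonal products measure the progress of the ordinary Sinkhorn algorithm in~\cite{SK} and, through the permanent, in~\cite{LSW}. On the scalings of $A$, the function $-\log w$ differs by a constant from the well-known logarithmic barrier, for which normalization is coordinate descent~\cite[Section 3.2]{Idel}. The gain comes from writing this function on the smallest diagonal product, which turns total support into compactness in a single inequality. The sum of squares is a rational variant of the familiar relation $\sum(b'_{ij}-b_{ij})\log(b'_{ij}/b_{ij})=0$. The cycle argument is the standard one for Birkhoff's theorem, with the two $\epsilon$ elements merged into one vertex.

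Section~\ref{sec:def} fixes the vocabulary and Section~\ref{sec:main} contains the entire proof. Section~\ref{sec:algo}, on which that proof does not depend, uses $w$ again to obtain the convergence of the algorithm of~\cite{BGBY} under the weakest possible hypotheses.

\section{Definitions and notations}
\label{sec:def}

Apart from diagonal factors, all matrices have size $(n+1)\times(m+1)$. The first $n$ rows and the first $m$ columns are the \emph{ordinary lines}, and the position $(n+1,m+1)$ is the \emph{corner}. For a nonnegative matrix $A=(a_{ij})$ we write
\[
  E(A)=\{(i,j) : a_{ij}>0\},\qquad |A|=\sum_{i,j}a_{ij}.
\]
The following notions are those of~\cite{BGBY}.

\begin{definition}[$\epsilon$-bi-stochastic matrix]
\label{def:bistochastic}
A nonnegative matrix is $\epsilon$-bi-stochastic if each ordinary line sums to $1$ and the corner entry is $1$.
\end{definition}

\begin{definition}[$\epsilon$-diagonal]
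An $\epsilon$-diagonal, or diagonal for short, is a set of positions that contains the corner and meets each ordinary line exactly once. Equivalently, it is the set $E(M)$ for a binary $\epsilon$-bi-stochastic matrix $M$. It is a positive diagonal of $A$ if it is contained in $E(A)$.
\end{definition}

\begin{definition}[Total support]
A nonnegative matrix $A$ has support if it has a positive diagonal. It has total support if, in addition, its positive diagonals cover $E(A)$.
\end{definition}

\begin{definition}[Secable matrix]
A nonnegative matrix $A$ is secable if there are nonempty proper subsets $I\subset\{1,\dots,n+1\}$ and $J\subset\{1,\dots,m+1\}$ such that $A$ vanishes on $I\times J^c$ and on $I^c\times J$.
\end{definition}

\begin{definition}[Scaling]
A scaling of $A$ is a matrix $D_1AD_2=(x_ia_{ij}y_j)$, where the factors $D_1=\diag(x)$ and $D_2=\diag(y)$ have positive diagonal entries and $x_{n+1}=y_{m+1}=1$.
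\end{definition}

Scaling leaves the corner entry unchanged, so an $\epsilon$-bi-stochastic scaling can exist only if $a_{n+1,m+1}=1$. This normalization is tacit in~\cite{BGBY}. It cannot be omitted, since $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$ has total support. If one prefers to remove the corner condition from Definition~\ref{def:bistochastic}, the results below hold for every positive corner entry, because its value affects neither $E(A)$ nor any ordinary line.

\section{Existence and uniqueness}
\label{sec:main}

The statement in~\cite{BGBY} also assumes that the upper left $n\times m$ block has no zero row or column. We do not need this assumption.

\begin{theorem}
\label{thm:main}
Let $A$ be a nonnegative $(n+1)\times(m+1)$ matrix with $a_{n+1,m+1}=1$. Then $A$ has an $\epsilon$-bi-stochastic scaling $B=D_1AD_2$ if and only if $A$ has total support. In that case $B$ is unique, and the pair $(D_1,D_2)$ is unique if and only if $A$ is not secable.
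\end{theorem}

\begin{proof}
\textbf{Uniqueness of $B$.}
Let $B=(x_ia_{ij}y_j)$ and $B'=(x'_ia_{ij}y'_j)$ be $\epsilon$-bi-stochastic scalings. Put $\lambda_i=x'_i/x_i$ and $\mu_j=y_j/y'_j$, so that $b'_{ij}=b_{ij}\lambda_i/\mu_j$. Then
\begin{align*}
  \sum_{i,j}\frac{b_{ij}}{\mu_j}(\lambda_i-\mu_j)^2
  &=\sum_{i,j}(b'_{ij}-b_{ij})(\lambda_i-\mu_j)\\
  &=\sum_i(\lambda_i-1)\sum_j(b'_{ij}-b_{ij})-\sum_j(\mu_j-1)\sum_i(b'_{ij}-b_{ij})=0,
\end{align*}
because the inner sums vanish on ordinary lines and $\lambda_{n+1}=\mu_{m+1}=1$. Hence
\begin{equation}
  \label{eq:equal}
  \lambda_i=\mu_j\quad\text{for all }(i,j)\in E(A),
\end{equation}
which gives $B'=B$.

\medskip\noindent
\textbf{Uniqueness of the factors.}
The sets $I=\{i:\lambda_i\neq1\}$ and $J=\{j:\mu_j\neq1\}$ omit $n+1$ and $m+1$ respectively, and by~\eqref{eq:equal} $A$ vanishes on $I\times J^c$ and $I^c\times J$. If $(x,y)\neq(x',y')$, one of $I,J$ is nonempty. So is the other, since no ordinary line of $A$ is zero. Thus $A$ is secable.

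Conversely, let $A$ be secable with sets $I,J$. Replacing both by their complements if necessary, assume $n+1\notin I$. The corner entry is positive, so $m+1\notin J$. Doubling $x_i$ for $i\in I$ and halving $y_j$ for $j\in J$ gives a second pair of factors for $B$.

\medskip\noindent
\textbf{Total support is sufficient.}
The function $h(t)=te^{1-t}$ increases strictly from $0$ to $1$ on $[0,1]$ and decreases strictly to $0$ on $[1,\infty)$. For a scaling $S$ of $A$, set
\[
  w(S)=e^{-|S|}\,\min_{\delta}\prod_{(k,l)\in\delta}s_{kl}>0,
\]
where $\delta$ runs over the positive diagonals of $A$. If $(i,j)$ lies on such a diagonal $\delta$, then
\begin{equation}
  \label{eq:bound}
  w(S)\le\prod_{(k,l)\in\delta}h(s_{kl})\le h(s_{ij})\le 1.
\end{equation}
Next, let $S'$ be the scaling obtained from $S$ by dividing one ordinary line by its sum $\sigma>0$. Each diagonal meets that line once, so each diagonal product is divided by $\sigma$. As $|S'|=|S|+1-\sigma$, we get
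\begin{equation}
  \label{eq:step}
  w(S')=w(S)/h(\sigma).
\end{equation}
The coordinates $\log(s_{ij}/a_{ij})$, for $(i,j)\in E(A)$, identify the scalings of $A$ with the finite-dimensional linear space
\[
  V(A)=\bigl\{(u_i+v_j)_{(i,j)\in E(A)} : u\in\mathbb{R}^{n+1},\ v\in\mathbb{R}^{m+1},\ u_{n+1}=v_{m+1}=0\bigr\},
\]
on which $w$ is continuous. By total support, \eqref{eq:bound} holds for every $(i,j)\in E(A)$, so $w$ tends to $0$ at infinity in $V(A)$. It therefore attains its maximum at some scaling $B$. By~\eqref{eq:step}, the sum $\sigma$ of any ordinary line of $B$ satisfies $h(\sigma)\geq1$, that is, $\sigma=1$.

\medskip\noindent
\textbf{Total support is necessary.}
Since $E(B)=E(A)$, it suffices to show that every $\epsilon$-bi-stochastic matrix $B$ has total support. Fix $f\in E(B)$. Among the $\epsilon$-bi-stochastic matrices $M$ with $f\in E(M)\subseteq E(B)$, choose one with the fewest positive entries. If $M$ is binary, then $E(M)$ is a positive diagonal of $B$ through $f$, as required.

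Suppose that $M$ is not binary. Form a graph with one vertex for each ordinary line and a single vertex $\epsilon$ standing for both the last row and the last column. Each entry of $M$ strictly between $0$ and $1$ is an edge joining its row to its column. An ordinary line sums to $1$, so it cannot contain exactly one such entry. Thus only $\epsilon$ can be a leaf. A forest with an edge has at least two leaves, so the graph contains a cycle.

Label the edges of this cycle alternately $+1$ and $-1$, starting at $\epsilon$ if the cycle visits it. (If it does not, it alternates between rows and columns and has even length.) Completed by zeros, the labels form a matrix $Z$ with entries of both signs, zero corner, and zero sum on each ordinary line. Replacing $Z$ by $-Z$ if necessary, assume $Z_f\geq0$. For the largest $t$ such that $M+tZ$ is nonnegative, $M+tZ$ is $\epsilon$-bi-stochastic and $f\in E(M+tZ)\subsetneq E(M)$. This contradicts the choice of $M$.
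\end{proof}

\section{Convergence of the algorithm}
\label{sec:algo}

Let $A$ be nonnegative, with corner entry $1$ and no zero ordinary line. The algorithm of~\cite[Section 4]{BGBY} starts from $y_0=(1,\dots,1)$, keeps $x_{n+1,p}=y_{m+1,p}=1$, and computes, for $i\le n$ and $j\le m$,
\begin{equation}
  \label{eq:iteration}
  x_{i,p+1}=\Bigl(\sum_{j=1}^{m+1}a_{ij}y_{j,p}\Bigr)^{-1},\qquad
  y_{j,p+1}=\Bigl(\sum_{i=1}^{n+1}a_{ij}x_{i,p+1}\Bigr)^{-1}.
\end{equation}
Put $S_0=A$ and $S_p=\diag(x_p)A\diag(y_p)$ for $p\geq1$. Then $S_{p+1}$ is obtained from $S_p$ by normalizing the ordinary rows one after another, and then the ordinary columns.

Convergence is treated in~\cite{BGBY} when the last row and column are positive. Such a matrix has total support: its last row and column together form a positive diagonal, and any other positive entry extends to one by deleting and inserting all remaining elements. That case is therefore contained in the next theorem, whose classical counterpart for the matrices $S_p$ is in~\cite{SK}.

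\begin{theorem}
\label{thm:algo}
The sequence $(S_p)$ converges to an $\epsilon$-bi-stochastic matrix if and only if $A$ has support. The sequences $(x_p)$ and $(y_p)$ both converge if and only if $A$ has total support, and then $(S_p)$ converges to the matrix $B$ of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
\textbf{The matrices.}
Suppose that $A$ has support, which is all that~\eqref{eq:bound} and~\eqref{eq:step} require. Let $\sigma_1,\sigma_2,\dots$ be the line sums by which the algorithm successively divides. By~\eqref{eq:bound} and~\eqref{eq:step}, the successive values of $w$ are nondecreasing and lie in $[w(A),1]$. Their consecutive ratios $h(\sigma_k)$ thus tend to $1$, and so $\sigma_k\to1$. For $p\geq1$, the ordinary columns of $S_p$ sum to $1$, and its ordinary row sums are the next $n$ divisors. Hence $(S_p)$ is bounded and each of its limit points $L$ is $\epsilon$-bi-stochastic.

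Let $A^\circ$ be obtained from $A$ by setting to $0$ the entries that lie on no positive diagonal. By~\eqref{eq:bound}, $h(L_{ij})\geq w(A)>0$ on $E(A^\circ)$, so $L$ is positive there. It vanishes elsewhere, since it has total support and $E(L)\subseteq E(A)$. The vectors $(\log((S_p)_{ij}/a_{ij}))_{(i,j)\in E(A^\circ)}$ belong to the closed set $V(A^\circ)$, so $L$ is a scaling of $A^\circ$. By Theorem~\ref{thm:main} there is only one such $L$, and $(S_p)$ converges. Under total support, $A^\circ=A$ and the limit is $B$.

Conversely, an $\epsilon$-bi-stochastic limit has a positive diagonal, which is also a positive diagonal of $A$.

\medskip\noindent
\textbf{The factors.}
Here we use the monotonicity of the iteration, as in the fixed point approach to scaling~\cite[Section 3.3]{Idel}. Suppose that $A$ has total support. Any pair of factors $(x,y)$ of $B$ is a fixed point of~\eqref{eq:iteration}. Hence, for $c\geq1$ and with entrywise inequalities,
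\[
  c^{-1}y\le y_p\le cy\ \Longrightarrow\ c^{-1}x\le x_{p+1}\le cx\ \Longrightarrow\ c^{-1}y\le y_{p+1}\le cy.
\]
Taking $p=0$ and $c$ large shows that $(x_p,y_p)$ has a limit point with positive entries. This point is a pair of factors of $B$, because $S_p\to B$, so we may take it as $(x,y)$. For each $c>1$ the inequalities then hold at some index, hence at all later ones. Thus $(x_p,y_p)\to(x,y)$.

Conversely, if both sequences converge, their limits satisfy $x_i\sum_ja_{ij}y_j=1$ for $i\le n$ and $y_j\sum_ia_{ij}x_i=1$ for $j\le m$. They are therefore positive and define an $\epsilon$-bi-stochastic scaling, so $A$ has total support.
\end{proof}

\section{Conclusion}

Section~\ref{sec:main} proves the whole scaling theorem for $\epsilon$-bi-stochastic matrices from a sum of squares, the two properties~\eqref{eq:bound} and~\eqref{eq:step} of $w$, and an alternating cycle. The conclusion of~\cite{BGBY} suggests that their algorithm should converge without a positive last row and column. Section~\ref{sec:algo} confirms this with the same function $w$: the exact condition is support for the matrices, and total support for their factors.

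\end{document}
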